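# Adaptive Variable-Structure Formation Control with Inexact Bearing Constraints: Limit Sets and a Self-Stress Criterion for Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Vu, Pham and Trinh stabilize a leader-follower formation under disturbances of unknown bound with a displacement-based signum law that adapts one gain per bearing constraint. Their analysis requires that all programmed bearings can be met exactly. This paper determines what the law does when they cannot. The dimension is arbitrary, the programmed bearings are constant and localizable, and both ends of an edge use the same bearing and gain. Under every bounded disturbance, the gains grow at rates given by a least-squares residual, the velocities stay bounded, and the followers approach a polytope that does not depend on the disturbance. If the disturbance bound is large enough, this polytope is exactly the worst-case limit set. A necessary and sufficient condition for robustness follows. The ultimate error is at most proportional to the bearing error if and only if every self-stress of the target is supported on edges that localize all the followers they touch. Otherwise, suitably chosen but arbitrarily small bearing errors allow recurrent position errors that do not shrink with them. This happens, for example, in every three-dimensional formation containing a triangle with at most one leader.

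## I. Introduction

In bearing-constrained formation control, the target is described by the directions between neighboring agents, and two or more leaders fix its position and scale [1], [2]. The usual measure of robustness is the smallest eigenvalue of the grounded bearing Laplacian. Disturbance-induced errors were bounded in terms of this eigenvalue in [3], and the controller in [4] keeps it above a certified margin. Nguyen, Vu, Pham and Trinh [5] gave laws that need neither this eigenvalue nor a disturbance bound. Their displacement-based law attaches a signum term to each edge and raises its gain for as long as the constraint on that edge is violated. The same mechanism was applied to leaderless formations in [6].

In [5] and [6], the programmed bearings are those of an actual configuration. In a formation with redundant edges, rounding the bearings is in general enough to break this hypothesis. Some constraint is then violated at every instant, so some gain never stops growing. *Where does the formation go, and does a small error in the bearings still mean a small error in the positions?*

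This paper answers both questions for the displacement-based law of [5], assuming constant, localizable programmed bearings shared by the two ends of each edge.

- Under every bounded disturbance, the followers approach a polytope, the *least-squares cell* (Theorem 1).
- Disturbances are not rejected inside the cell. From any initial state, a Lipschitz disturbance can make the followers return forever to every point of the cell within an explicit radius, proportional to the disturbance bound (Theorem 2).
- The cell shrinks to the target with the bearing errors if and only if every self-stress of the target is *anchored* (Theorem 3). Otherwise, for some arbitrarily small errors, it contains a configuration in which two neighbors coincide.

For generic planar targets, the criterion reduces to an edge count (Corollary 1). It is not controlled by the eigenvalue above, and adding an edge with an exact bearing can destroy robustness.

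Several ingredients have precedents. The authors of [2] studied the sensitivity of linear localization to bearing errors. Mismatched distances and compasses are known to cause persistent motion [7], [8]; see also [9] on inconsistent measurements. Unbounded growth of monotone gains under imperfect measurements is familiar in adaptive sliding mode control [10]. The closed loop studied here is a primal-dual flow for an infeasible problem. Its linear drift is an analogue of Pazy's theorem on contractions [11], which underlies infeasibility detection in linear programming [12], and undamped oscillations of such flows were analyzed in [13]. The collapse of overconstrained direction networks is classical [14], [15]. To our knowledge, the limit set under persistent disturbances and the robustness criterion are new.

Section II formulates the problems. Section III determines the limit set, and Section IV proves the criterion. Section V works out an example, and Section VI concludes.

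*Notations.* The Euclidean norm is $\|\cdot\|$, and $P_g=I_d-gg^\top$ for a unit vector $g$. The convex subdifferential is $\partial$, and $\operatorname{Sgn}=\partial\|\cdot\|_1$. Vector inequalities are componentwise.

## II. Problem statement

### A. Bearing constraints and self-stresses

Consider $n$ agents in $\mathbb R^d$, $d\ge2$, on an undirected graph, with $l\ge2$ stationary leaders. Edges between two leaders do not affect the followers and are discarded. The remaining $m$ edges form the set $\mathcal E$.

Stack the followers' positions in $x\in\mathbb R^N$, where $N=d(n-l)$. For an edge $k=(i,j)$, let $z_k(x)=p_j-p_i$. Then $z_k(x+u)=z_k(x)+H_ku$, with $\|H_k\|\le\sqrt2$.

A family of unit vectors $g=(g_k)$ is *localizable* if the grounded bearing Laplacian $\sum_kH_k^\top P_{g_k}H_k$ is positive definite. This is an open condition.

The target $x^*$ has distinct agent positions, edge lengths $\ell_k^*\ge\ell_{\min}>0$, and bearings $g_k^*=z_k(x^*)/\ell_k^*$. Write $P_k^*=P_{g_k^*}$. We assume that $g^*$ is localizable, which follows from the infinitesimal bearing rigidity assumed in [5]; see [2].

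**Definition 1.** A *self-stress* of the target is a family $\omega=(\omega_k)_{k\in\mathcal E}$ with $\omega_k\perp g_k^*$ and $\sum_kH_k^\top\omega_k=0$. Its *support* is $\{k:\omega_k\ne0\}$. A *flex* of $S\subset\mathcal E$ is a vector $u\in\mathbb R^N$ with $P_k^*H_ku=0$ for all $k\in S$. A self-stress is *anchored* if every flex of its support vanishes at all followers incident to that support.

Thus a self-stress is a system of transverse edge forces in balance at each follower. It is anchored when its edges alone, together with the leaders, localize the followers they touch.

### B. Problem formulation

The followers run the law of [5] with *programmed bearings* $g$, which may differ from $g^*$:

$$
\dot p_i=-\sum_{j\in\mathcal N_i}\gamma_{ij}P_{g_{ij}}\operatorname{sgn}(q_{ij})+\mathbf d_i,\qquad q_{ij}=P_{g_{ij}}(p_i-p_j),\qquad \dot\gamma_{ij}=\kappa\|q_{ij}\|_1. \tag{1}
$$

Here $\mathcal N_i$ is the neighbor set of follower $i$, and $\kappa>0$.

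**Assumption 1.**

1. The local frames are aligned. Both ends of edge $k$ use the same constant bearing $g_k$, up to sign, and the same gain $\gamma_k$, with $\gamma_k(0)>0$.
2. The family $g$ is localizable.
3. The stacked disturbance $\mathbf d$ is measurable, and $\|\mathbf d(t)\|\le\beta$.

Define the residuals $f_k(x)=\|P_{g_k}z_k(x)\|_1$ and $f=(f_1,\dots,f_m)$. Each $f_k$ is convex, polyhedral and $\sqrt{2d}$-Lipschitz. Hence $f$ has Lipschitz constant $\Lambda=\sqrt{2dm}$. By localizability, $\|f(x)\|\to\infty$ as $\|x\|\to\infty$.

Filippov solutions of (1) exist for all $t\geq 0$, by linear growth [16], and satisfy

$$
\dot x\in-\sum_k\gamma_k\,\partial f_k(x)+\mathbf d,\qquad \dot\gamma=\kappa f(x). \tag{2}
$$

By convexity, for almost every $t$ and every $y\in\mathbb R^N$,

$$
(x-y)^\top\dot x\le-\gamma^\top\big(f(x)-f(y)\big)+\mathbf d^\top(x-y). \tag{3}
$$

Applying (3) to two solutions of (2) and adding gives

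$$
\frac{d}{dt}\Big(\frac12\|x-x'\|^2+\frac1{2\kappa}\|\gamma-\gamma'\|^2\Big)\le(x-x')^\top(\mathbf d-\mathbf d'). \tag{4}
$$

In particular, solutions are unique.

**Problem 1.** Determine the asymptotic behavior of (2) without assuming that $f$ has a zero.

**Problem 2.** Characterize the targets for which the worst-case value of $\limsup_{t\to\infty}\|x(t)-x^*\|$ tends to zero as $g\to g^*$.

## III. Limit set under inexact bearings

### A. The least-squares cell

The set $\mathcal P=\{v\in\mathbb R^m:v\ge f(x)\text{ for some }x\}$ is a polyhedron. Let $f^\circ$ be its point of least norm. The minimizers of $\sum_kf_k^2$ are exactly the points with $f(x)=f^\circ$. We call them *least-squares configurations*. The projection inequality gives

$$
f^{\circ\top}\big(f(x)-f^\circ\big)\ge0\qquad\text{for all }x. \tag{5}
$$

**Definition 2.** The *least-squares cell* $\mathcal C=\mathcal C(g)$ is the set of $x$ such that $f(x)$ lies in the smallest face of $\mathcal P$ containing $f^\circ$.

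Two facts will be used repeatedly.

- **(F1)** A nonnegative affine function on a convex set that vanishes at a relative interior point vanishes on the whole set.
- **(F2)** A convex polyhedral function that attains its minimum exceeds it by at least a positive constant times the distance to the set of minimizers. This is Hoffman's bound [17].

**Lemma 1.** *The cell $\mathcal C$ is a compact convex polytope on which $f$ is affine. Moreover:*

1. *Its relative interior contains a least-squares configuration $x^\circ$, and equality holds in (5) on $\mathcal C$.*
2. *There are $\zeta>0$ and $\rho>0$ such that $\zeta^\top(f(x)-f^\circ)\ge\rho\operatorname{dist}(x,\mathcal C)$ for all $x$, and the left side vanishes on $\mathcal C$.*
3. *If $f$ is affine on a segment whose relative interior contains a least-squares configuration, then the segment lies in $\mathcal C$.*

*Proof.* The cone of inner normals to $\mathcal P$ at $f^\circ$ lies in the nonnegative orthant. It contains $f^\circ$, and it contains the $k$th unit vector whenever $f_k^\circ=0$. Hence any $\zeta$ in its relative interior is positive. Such a $\zeta$ exposes the smallest face containing $f^\circ$.

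Therefore $\mathcal C=\arg\min\zeta^\top f$, which is a compact convex polytope, and the face equals $f(\mathcal C)$. A positive combination of the convex functions $f_k$ is constant on $\mathcal C$, so each of them is affine there.

An affine map sends the relative interior of $\mathcal C$ onto that of $f(\mathcal C)$, which contains $f^\circ$. This gives $x^\circ$, and (F1) completes the first statement. The second follows from (F2). The third follows by applying (F1) to $\zeta^\top(f-f^\circ)$ on the segment. ∎

In the plane, each $f_k$ is the absolute value of an affine function. By Lemma 1, $\mathcal C$ is then the closure of the set where these affine functions have the same signs as at $x^\circ$.

Optimality of $x^\circ$ provides vectors $\varsigma_k\in\operatorname{Sgn}(P_{g_k}z_k(x^\circ))$ such that

$$
s_k^\circ:=H_k^\top P_{g_k}\varsigma_k\in\partial f_k(x^\circ),\qquad \sum_kf_k^\circ s_k^\circ=0. \tag{6}
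$$

### B. Convergence analysis

**Theorem 1.** *Under Assumption 1, the following statements hold for every initial state.*

1. *The vector $\gamma(t)-\kappa tf^\circ$ is bounded.*
2. *The velocity $\dot x$ is essentially bounded, and $\operatorname{dist}(x(t),\mathcal C)\to0$.*
3. *The average $t^{-1}\int_0^tx$ is within $O(1/t)$ of the set of least-squares configurations.*

*Proof.* Translate so that $x^\circ=0$. Put $h=f-f^\circ$ and $\xi=\gamma-\kappa tf^\circ$, so that $\dot\xi=\kappa h(x)$. Let $\pi x$ be the point of $\mathcal C$ nearest to $x$, and set $D=\|x-\pi x\|$ and $\Delta=\operatorname{diam}\mathcal C$.

Let $Q$ be the orthogonal projector onto the span of $h(\mathcal C)$. By Lemma 1, $Q\zeta=Qf^\circ=0$. Also, $h$ is linear on $\mathcal C$, and $0$ is a relative interior point. Hence there are a linear map $T$ and a number $\eta>0$ such that

$$
Tw\in\mathcal C,\quad h(Tw)=\eta w\qquad\text{for all }w\in\operatorname{im}Q\text{ with }\|w\|\le1.
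$$

*Step 1: Two Lyapunov functions.* For constants $c,M>0$, define $y=-TQ\xi/M$ and

$$
W=\frac{D^2}2+\frac{\|(I-Q)\xi-c\zeta\|^2}{2\kappa},\qquad V=\frac{\|x-y\|^2}2+\frac{\|\xi-c\zeta\|^2}{2\kappa}.
$$

Apply (3) at the point $\pi x$. Since $h(\pi x)\in\operatorname{im}Q$, (5) and Lemma 1 give

$$
\dot W\le-(Q\xi+\kappa tf^\circ+c\zeta)^\top\big(h(x)-h(\pi x)\big)+\beta D\le(\Lambda\|Q\xi\|+\beta-c\rho)D. \tag{7}
$$

While $\|Q\xi\|\le M$, we have $y\in\mathcal C$ and $\gamma^\top h(y)=-\eta\|Q\xi\|^2/M$. Applying (3) at $y$ then gives

$$
\dot V\le-\frac{\eta\|Q\xi\|^2}{M}-c\rho D+(\beta+\|\dot y\|)(D+\Delta),\qquad \|\dot y\|\le\frac{\kappa\Lambda\|T\|(D+\Delta)}{M}. \tag{8}
$$

Under the same condition,

$$
0\le V-W-\frac{\|Q\xi\|^2}{2\kappa}\le D\Delta+\frac{\Delta^2}2. \tag{9}
$$

*Step 2: Boundedness.* For a large parameter $R\ge1$, set

$$
c=\frac{\Lambda\sqrt{2\kappa}\,R+\beta}{\rho},\qquad U=\max\{V,\,W+R^2\}.
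$$

There is a constant $K$, independent of $R$ and $M$, such that $U(0)\le KR^2$ whenever $y(0)\in\mathcal C$. Choose $M=2\sqrt{\kappa K}\,R$. Then $y(0)\in\mathcal C$ for large $R$.

As long as $U\le2KR^2$, we have $\|Q\xi\|\le M$ and $D\le2\sqrt K R$. Hence $\|\dot y\|$ is bounded independently of $R$. There are two cases.

- If $V\le W+R^2$, then (9) gives $\|Q\xi\|\le\sqrt{2\kappa}\,R$. Thus $\dot W\le0$ by (7).
- If $V\ge W+R^2$, then (9) gives $\|Q\xi\|^2\ge\kappa R^2$ for large $R$. Both $R^2/M$ and $c$ grow linearly in $R$, so (8) gives $\dot V\le0$ for large $R$.

Consequently, $U$ is nonincreasing and never reaches $2KR^2$. This proves the first statement. Since $\xi$ is bounded, a larger choice of $c$ in (7) gives $\dot W\le-D$. Thus $D$ is integrable.

*Step 3: Velocity.* Let $F=f^{\circ\top}h\ge0$, and let $D_1$ be the distance from $x$ to $\{F=0\}$. By (F2), $F\ge\rho_1D_1$ for some $\rho_1>0$. Applying (3) at the nearest point gives

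$$
\frac{d}{dt}\frac{D_1^2}{2}\le(\Lambda\|\xi\|+\beta-\kappa t\rho_1)D_1.
$$

Hence $F(x(t))=0$ after a finite time.

Write $\dot x=\mathbf d-\sum_k\gamma_ks_k$ with $s_k\in\partial f_k(x)$. For almost every $t$, we have $s_k^\top\dot x=\frac d{dt}f_k(x)$, because $f_k(x(\cdot))-s_k^\top x(\cdot)$ has a minimum at $t$. Once $F(x(t))$ vanishes identically, it follows that

$$
\|\dot x\|^2=\mathbf d^\top\dot x-\xi^\top\tfrac d{dt}f(x)\le(\beta+\Lambda\|\xi\|)\|\dot x\|.
$$

Thus $x$ is Lipschitz on $[0,\infty)$. The function $D$ is then Lipschitz and integrable, so it tends to zero.

*Step 4: Averages.* Jensen's inequality gives

$$
f\Big(\frac1t\int_0^tx\Big)\le\frac{\gamma(t)-\gamma(0)}{\kappa t}=f^\circ+O(1/t).
$$

The last statement follows by applying (F2) to $\sum_k\max\{h_k,0\}$. ∎

When $g=g^*$, we have $f^\circ=0$ and $\mathcal C=\{x^*\}$. Theorem 1 then recovers the asymptotic convergence and bounded gains of [5, Theorem 1].

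### C. Worst-case disturbances

The next theorem shows that $\mathcal C$ cannot be replaced by a smaller set. Define

$$
r=\frac{\beta}{4\Lambda\sqrt\kappa}. \tag{10}
$$

**Theorem 2.** *Let the first two parts of Assumption 1 hold, and fix $\beta>0$ and any initial state. There is a Lipschitz disturbance with $\|\mathbf d(t)\|\le\beta$ for which every point of $\mathcal C$ within distance $r$ of $x^\circ$ is a limit point of $x(t)$. In particular, if $r\ge\operatorname{diam}\mathcal C$, the set of limit points equals $\mathcal C$.*

*Proof.* Keep the notation of Theorem 1, with $x^\circ=0$. Since $f_k$ is polyhedral, $\partial f_k(x)\subset\partial f_k(0)$ for $x$ near $0$. On the other hand, (F1) applied to $f_k(x)-f_k(0)-s^\top x$, with $s\in\partial f_k(0)$, gives

$$
\partial f_k(0)\subset\partial f_k(x)\qquad\text{for }x\in\mathcal C. \tag{11}
$$

We generate the disturbance as

$$
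\mathbf d=a(t)-\tfrac\beta2\operatorname{sat}\big(x-b(t)\big),
$$

where $\operatorname{sat}$ is the projection onto the unit ball. The signals $a,b$ will be globally Lipschitz, with $\|a\|\le\beta/2$. By Theorem 1, the resulting $x$ is Lipschitz, and hence so is $\mathbf d$. By uniqueness, this $\mathbf d$ produces the same solution when applied in open loop.

*Waiting phase.* Suppose that $a=b=0$ from some time on. By (3) and (5),

$$
\frac d{dt}\Big(\frac{\|x\|^2}2+\frac{\|\xi\|^2}{2\kappa}\Big)\le-\frac\beta2x^\top\operatorname{sat}(x).
$$

Since $x$ is Lipschitz, $x\to0$. Hence $\mathbf d\to0$ and $\dot\gamma\to\kappa f^\circ$.

Average (2) over $[t-1,t+1]$. For large $t$, the average of $\gamma_ks_k$ has the form $(\gamma_k(t)+o(1))\bar s_k$, with $\bar s_k\in\partial f_k(0)$. The averages of $\dot x$ and $\mathbf d$ tend to zero. Therefore, for any $\varepsilon>0$, we can wait until a time $t_0$ at which

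$$
\|x(t_0)\|\le\varepsilon,\qquad \|w\|\le\varepsilon,\qquad\text{where } w=\sum_k\gamma_k(t_0)\bar s_k.
$$

*Pushing phase.* Let $\bar x\in\mathcal C$ with $\|\bar x\|\le r$, and put $t_p=2/(\Lambda\sqrt\kappa)$. On $[t_0,t_0+t_p]$, set

$$
b=\sin^2\!\Big(\frac{\pi(t-t_0)}{2t_p}\Big)\bar x,\qquad \nu=\kappa\int_{t_0}^tf(b)\ge0,\qquad a=\dot b+\sum_k\nu_ks_k^\circ.
$$

By (6), we may replace $f(b)$ by $h(b)$ in the last sum. Hence

$$
\|a\|\le\frac{\pi r}{2t_p}+\frac{\kappa\Lambda^2rt_p}2=\Big(\frac\pi4+1\Big)\Lambda\sqrt\kappa\,r\le\frac\beta2.
$$

By (11), $\gamma_k(t_0)\bar s_k+\nu_ks_k^\circ\in(\gamma_k(t_0)+\nu_k)\,\partial f_k(b)$. Thus the pair $(b,\gamma(t_0)+\nu)$ solves (2) with disturbance $a+w$. Comparing it with $(x,\gamma)$, the right side of (4) is at most $\varepsilon\|x-b\|$. It follows that

$$
\|x(t_0+t_p)-\bar x\|\le\varepsilon(1+t_p).
$$

Now bring $a$ and $b$ linearly to zero in unit time, and start another waiting phase. Repeat with $\varepsilon\to0$, letting $\bar x$ visit each point of a countable dense subset of $\{x\in\mathcal C:\|x\|\le r\}$ infinitely often. The Lipschitz constants of $a$ and $b$ are bounded uniformly over the cycles, and the limit set is closed. ∎

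**Remark 1.** Suppose that $d=2$, $f^\circ>0$ and $\mathbf d=0$. Differentiating (2) in the interior of $\mathcal C$ gives

$$
\ddot x=-\kappa\sum_ks_k^\circ s_k^{\circ\top}(x-x^\circ).
$$

The signum law therefore acts there as an undamped network of springs. If $\gamma(0)$ is a positive multiple of $f^\circ$ and $x(0)\ne x^\circ$ is close to $x^\circ$, the formation oscillates forever without any disturbance.

## IV. Robustness to small bearing errors

### A. Size of the cell

Write $\epsilon(g)=\max_k\|g_k-g_k^*\|$. Since $\|f^\circ\|\le\|f(x^*)\|=O(\epsilon(g))$, localizability gives

$$
\|x^\circ-x^*\|=O(\epsilon(g))\qquad\text{as }g\to g^*. \tag{12}
$$

The point $x^\circ$ is thus always close to the target. The next two lemmas decide whether the whole cell is.

**Lemma 2.** *If every self-stress is anchored, there are $\epsilon_0,K>0$ such that $\|x-x^*\|\le K\epsilon(g)$ whenever $\epsilon(g)\le\epsilon_0$ and $x\in\mathcal C(g)$.*

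*Proof.* With the vectors in (6), put $\sigma_k=f_k^\circ P_{g_k}\varsigma_k$. Then

$$
\sigma_k\perp g_k,\qquad \|\sigma_k\|\le\sqrt d\,f_k^\circ,\qquad \sum_kH_k^\top\sigma_k=0.
$$

The function $f_k^\circ f_k(x)-\sigma_k^\top z_k(x)$ is nonnegative and vanishes at $x^\circ$. By (F1),

$$
\sigma_k^\top z_k(x)=f_k^\circ f_k(x)\qquad\text{on }\mathcal C. \tag{13}
$$

Suppose that the lemma fails. Then there is a sequence $g\to g^*$, with points $x=x^*+\delta\in\mathcal C(g)$, such that $\epsilon(g)=o(\|\delta\|)$ and $\delta/\|\delta\|\to u\ne0$. Along this sequence,

$$
f_k(x)/\|\delta\|\to\|P_k^*H_ku\|_1. \tag{14}
$$

Let $S_0$ be the union of all those supports of self-stresses of which $u$ is a flex. Let $I$ be the set of followers incident to $S_0$. By hypothesis, every flex of $S_0$ vanishes on $I$, and in particular $u$ does. Let $\mathcal E'$ consist of the edges incident to a follower outside $I$. This set is disjoint from $S_0$.

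Suppose first that $\sigma_k=0$ for all $k\in\mathcal E'$ along a subsequence. For these edges, (13) at $x^\circ$ gives $f_k^\circ=0$, so $f_k=0$ on $\mathcal C$ by (F1). By (14), $u$ is a flex of $\mathcal E'$. On every other edge, $H_ku=0$. This contradicts localizability.

Otherwise, put $\mu=\max_{k\in\mathcal E'}\|\sigma_k\|>0$. Pass to a subsequence on which $\sigma_k/\mu\to\omega_k$ for $k\in\mathcal E'$. The limit is nonzero, satisfies $\omega_k\perp g_k^*$, and is in balance at every follower outside $I$.

Let $\delta^I$ agree with $\delta$ on $I$ and vanish elsewhere, so that $\|\delta^I\|=o(\|\delta\|)$. The balance of $\sigma$ outside $I$, together with (13), gives

$$
\sum_{k\in\mathcal E'}f_k^\circ f_k(x)=\sum_{k\in\mathcal E'}\sigma_k^\top\big(z_k(x^*)+H_k\delta^I\big)=\mu\cdot o(\|\delta\|).
$$

Here we used $\sigma_k^\top z_k(x^*)=O(\mu\,\epsilon(g))$. Divide by $\mu\|\delta\|$ and use (14). We obtain $P_k^*H_ku=0$ whenever $\omega_k\ne0$.

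The load $\sum_{k\in\mathcal E'}H_k^\top\omega_k$ is supported on $I$, so it is orthogonal to every flex of $S_0$. It can therefore be balanced by transverse forces on $S_0$. This extends $\omega$ to a self-stress whose support meets $\mathcal E'$ and has $u$ as a flex, contradicting the definition of $S_0$. ∎

**Lemma 3.** *If some self-stress is not anchored, there is a constant $K$ with the following property. For some $g$ arbitrarily close to $g^*$, the cell $\mathcal C(g)$ contains a point $x^c$ such that $\|x^c-x^*\|\le K$ and $z_k(x^c)=0$ for some edge $k$.*

*Proof.* Let $\omega$ be such a self-stress, $S$ its support, and $\mathcal F$ the space of flexes of $S$. For $u\in\mathcal F$ and $k\in S$, write $H_ku=\lambda_k(u)g_k^*$. We will choose the bearings so that a least-squares configuration is displaced along $\mathcal F$.

*Step 1: A base configuration.* The map $\lambda=(\lambda_k)_{k\in S}$ is not zero on $\mathcal F$. If it were, every flex would be constant on each connected component of $S$. Each component would also contain a leader, since a component without one can be dilated. Then $\omega$ would be anchored. Fix $u_0\in\mathcal F$ with $\lambda(u_0)\ne0$.

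Put $\phi_g(z)=\frac12\|P_gz\|_1^2$, and for $k\in S$ let

$$
\chi_k=2\max_{v\perp g_k^*}\big\{\omega_k^\top v-\phi_{g_k^*}(v)\big\}>0.
$$

Let $\tilde x=x^*+su_0$ and $\tilde\ell_k=\ell_k^*+s\lambda_k(u_0)$. The sum $\sum_{k\in S}\chi_k\lambda_k(u_0)/\tilde\ell_k$ is strictly decreasing in $s$ near zero. We can thus fix an arbitrarily small $s$ for which

$$
\sum_{k\in S}\chi_k\lambda_k(u_0)/\tilde\ell_k\ne0. \tag{15}
$$

For $k\notin S$, program the bearing $g_k$ that this edge has at $\tilde x$. Then

$$
\Theta(u):=\frac12\sum_{k\notin S}f_k(\tilde x+u)^2=\sum_{k\notin S}\phi_{g_k}(H_ku)
$$

is convex and homogeneous of degree two. Localizability gives, uniformly for small $s$,

$$
\Theta(u)\ge c\|u\|^2\ \text{ on }\mathcal F,\qquad \|\theta\|\le c^{-1}\|u\|\ \text{ for }\theta\in\partial\Theta(u), \tag{16}
$$

for some $c>0$.

*Step 2: The bearings on $S$.* The map $\tau\mapsto\sum_{k\in S}H_k^\top\tau_k$, defined on families with $\tau_k\perp g_k^*$, has range $\mathcal F^\perp$. Let $J$ be a linear right inverse.

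For small $\alpha>0$, let $\mathcal D$ be the compact convex set of triples $(\tau,v,y)$ with $\tau_k,v_k\perp g_k^*$ for $k\in S$, $y\in\mathcal F$, and

$$
\|\tau-\alpha\omega\|\le\alpha^{3/2},\qquad \|v\|\le8\alpha\|\omega\|,\qquad \|y\|\le\alpha.
$$

For such a triple, define

$$
\ell_k=\tilde\ell_k+\lambda_k(y),\quad g_k=\frac{\ell_kg_k^*-v_k}{\|\ell_kg_k^*-v_k\|},\quad \mu_k=\frac{\tau_k^\top v_k}{\ell_k},\quad w=\sum_{k\in S}\mu_kH_k^\top g_k^*.
$$

Then $\sigma_k:=\tau_k+\mu_kg_k^*$ is orthogonal to $g_k$, and $w=O(\alpha^2)$. Assign to $(\tau,v,y)$ the set of all $(\tau',v',y')$ such that:

- $v_k'$ minimizes $\phi_{g_k}(\cdot)-\tau_k^\top(\cdot)$ over the orthogonal complement of $g_k^*$;
- $y'$ minimizes $\Theta(\cdot)+w^\top(\cdot)$ over $\mathcal F$;
- $\tau'=\alpha\omega-J(w+\theta)$ for some $\theta\in\partial\Theta(y')$ with $w+\theta\perp\mathcal F$.

The admissible multipliers $\theta$ form a nonempty convex set, which is the same for every minimizer $y'$. The correspondence therefore has nonempty convex values, and its graph is closed.

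For small $\alpha$, we have $\phi_{g_k}\ge\|\cdot\|^2/4$ on the orthogonal complement of $g_k^*$, so $\|v'\|\le4\|\tau\|$. By (16), $y'$ and $\theta$ are $O(\alpha^2)$. Hence the correspondence maps $\mathcal D$ into itself. Kakutani's theorem [18] gives a fixed point $(\tau,v,y)$. Program the corresponding bearings $g_k$ on $S$. They satisfy $g_k-g_k^*=O(\alpha)$.

The function $\phi_{g_k}(\cdot)-\sigma_k^\top(\cdot)$ is invariant under translation along $g_k$, and $v_k$ minimizes it on a subspace complementary to $g_k$. Thus $v_k$ is a global minimizer. So is $z_k(\tilde x+y)=\ell_kg_k^*$, which differs from $v_k$ by a multiple of $g_k$. Consequently,

$$
\sigma_k\in\partial\phi_{g_k}\big(z_k(\tilde x+y)\big),\qquad \sum_{k\in S}H_k^\top\sigma_k+\theta=0.
$$

These relations say that $\tilde x+y$ is a least-squares configuration.

*Step 3: The displacement $y$ shortens an edge.* By homogeneity, $\tau_k^\top v_k$ equals twice the maximum of $\tau_k^\top(\cdot)-\phi_{g_k}(\cdot)$ on the orthogonal complement of $g_k^*$. As $\alpha\to0$, it follows that

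$$
\mu_k=\alpha^2\big(\chi_k/\tilde\ell_k+o(1)\big). \tag{17}
$$

By (15), $w^\top u_0\ne0$ for small $\alpha$. Hence $\theta\ne0$, and $y\ne0$ by (16).

Let $y_1$ be the component of $y$ orthogonal to $\ker\lambda$ in $\mathcal F$, so that $\|y_1\|=O(\|\lambda(y)\|)$. On $\mathcal F$, we have $\theta^\top u=-\sum_{k\in S}\mu_k\lambda_k(u)$. Therefore

$$
-\sum_{k\in S}\mu_k\lambda_k(y)=\theta^\top y_1=\theta^\top y=2\Theta(y)\ge2c\|y\|^2. \tag{18}
$$

Since $\|\theta\|\le c^{-1}\|y\|$, this gives $\|\lambda(y)\|\ge c_1\|y\|$. By (17), the $\mu_k$ are positive and have bounded ratios. By (18), $\sum_k\mu_k\lambda_k(y)<0$. Hence some $k\in S$ satisfies $\lambda_k(y)\le-c_2\|y\|$. The constants $c_1,c_2>0$ do not depend on the small parameters $s$ and $\alpha$.

*Step 4: A segment in the cell.* Let $t_*$ be the first $t>0$ at which $\tilde\ell_k+t\lambda_k(y)=0$ for some $k\in S$. Then $t_*>1$ for small $\alpha$, and $t_*\|y\|\le\max_{k\in S}\tilde\ell_k/c_2$. For $0\le t\le t_*$,

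$$
f_k(\tilde x+ty)=\begin{cases}\big(\tilde\ell_k+t\lambda_k(y)\big)\|P_{g_k}g_k^*\|_1,&k\in S,\\[2pt] t\,\|P_{g_k}H_ky\|_1,&k\notin S.\end{cases}
$$

Thus $f$ is affine on this segment, and the interior point $t=1$ is a least-squares configuration. By Lemma 1, the segment lies in $\mathcal C(g)$. Take $x^c=\tilde x+t_*y$. ∎

### B. The robustness criterion

**Theorem 3.** *Let $g^*$ be localizable, and consider (1) under Assumption 1, with $r$ as in (10).*

1. *Suppose that every self-stress of the target is anchored. There are $\epsilon_0,K>0$, depending only on the target framework, such that*
$$
\limsup_{t\to\infty}\|x(t)-x^*\|\le K\epsilon(g)
$$
*whenever $\epsilon(g)\le\epsilon_0$, for every $\kappa$, every initial state and every bounded disturbance.*

2. *Suppose that some self-stress is not anchored. For every $\epsilon>0$, there are localizable bearings $g$, with $\epsilon(g)\le\epsilon$, that have the following property. For every $\kappa,\beta>0$ and every initial state, some Lipschitz disturbance bounded by $\beta$ gives*
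$$
\limsup_{t\to\infty}\|x(t)-x^*\|\ge\min\{r,\ \ell_{\min}/2\}-\epsilon.
$$
*If $r\ge r_0$, where $r_0$ depends only on the target framework, the same disturbance gives $\liminf_{t\to\infty}\|z_k(x(t))\|=0$ for some edge $k$.*

*Proof.* The first statement follows from Theorem 1 and Lemma 2.

For the second, take $g$ from Lemma 3, so close to $g^*$ that $\epsilon(g)\le\epsilon$ and, by (12), $\|x^\circ-x^*\|\le\min\{\epsilon,1\}$. Use the disturbance of Theorem 2.

If $r\ge\|x^c-x^\circ\|$, then $x^c$ is a limit point, and $\|x^c-x^*\|\ge\ell_{\min}/\sqrt2$. This case applies whenever $r\ge r_0:=K+1$, with $K$ from Lemma 3. Otherwise, the point of the segment $[x^\circ,x^c]$ at distance $r$ from $x^\circ$ is a limit point. Its distance from $x^*$ is at least $r-\epsilon$. ∎

In the second case, the worst-case ultimate error is discontinuous at $g=g^*$, where it equals zero. Large initial gains do not help.

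**Corollary 1.** *Let $g^*$ be localizable. Suppose that some $n'\ge2$ agents, at most one of which is a leader, span $m'$ edges with*

$$
(d-1)m'>dn'-d-1. \tag{19}
$$

*Then the second case of Theorem 3 holds. Examples are a triangle when $d\ge3$, and a complete graph on four agents when $d=2$. Conversely, if $d=2$, the target coordinates of all agents are algebraically independent, and no such set of agents exists, then the first case holds.*

*Proof.* Let all $n'$ agents move freely. The map $u\mapsto(P_k^*(u_j-u_i))_{k=(i,j)}$ on their $m'$ edges annihilates translations and a dilation. Its rank is therefore at most $dn'-d-1$. By (19), there is a nonzero self-stress on these edges. Dilating the group about its leader, or about an unoccupied point if it has none, gives a flex that moves each of its followers. The self-stress is thus not anchored.

For the converse, we use the planar parallel redrawing theorem [14]. At a generic configuration with all agents free, the constraints of an edge set are independent if and only if every $n'\ge2$ agents span at most $2n'-3$ of its edges. It follows that a minimal dependent set on $n'$ agents has $2n'-2$ edges and permits only translations and dilations. The complete graph on the leaders also permits only these motions.

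Let $\omega$ be a self-stress. Its resultant forces at the leaders are orthogonal to translations and dilations, so they can be balanced by forces on leader-leader edges. This yields a linear dependence among the constraints. Each edge in its support belongs to a minimal dependent subset of that support.

By the assumed edge count, each such subset contains two leaders. A flex of the support of $\omega$ acts on the subset as a translation and dilation that fixes two distinct points. It therefore vanishes there. Hence $\omega$ is anchored. ∎

**Remark 2.** Theorem 3 concerns the worst case. It does not assert that typical small errors are harmful for every target with an unanchored self-stress. Large excursions are also rare. Indeed, the time average of $f(x)$ tends to $f^\circ$, so localizability bounds the long-run average of $\|x-x^*\|$ by $O(\epsilon(g))$ for every target.

**Remark 3.** The failure comes from adapting each edge separately. Following the bearing-only design of [5], one can instead adapt one gain per follower:

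$$
\dot p_i=-\gamma_i\operatorname{sgn}(e_i)+\mathbf d_i,\qquad \dot\gamma_i=\kappa\|e_i\|_1,\qquad e_i=\sum_{j\in\mathcal N_i}q_{ij}.
$$

Here $e=\nabla\Phi$ for the strictly convex quadratic $\Phi=\frac12\sum_k\|P_{g_k}z_k\|^2$. The function $\Phi+\sum_i(\gamma_i-\beta-1)^2/(2\kappa)$ has derivative at most $-\|e\|_1$. Hence the gains and velocities are bounded, and $e\to0$. For every localizable target, the formation converges to the minimizer of $\Phi$, which is within $O(\epsilon(g))$ of $x^*$.

**Remark 4.** Suppose that the leaders share a bounded velocity $v^*(t)$. In the moving frame, (2) holds with disturbance $\mathbf d-\mathbf 1\otimes v^*$. Theorem 1 and the first case of Theorem 3 therefore apply to formation tracking as well.

## V. An explicit example

Place three leaders at $(-1,0)$, $(1,0)$ and $(0,1)$, and join each to one follower whose target is the origin. The grounded bearing Laplacian is $\operatorname{diag}(1,2)$, so the formation is well conditioned. However, opposite vertical forces on the two horizontal edges form a self-stress. It is not anchored, since horizontal motion is a flex of these edges.

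Write the follower's position as $(X,Y)$. Let the programmed bearings correspond to the lines

$$
Y=\epsilon_1(1+X),\qquad Y=\epsilon_2(1-X),\qquad X=0,
$$

with $\epsilon_1\ne\pm\epsilon_2$. These lines are pairwise nonparallel and not concurrent, so (6) forces all three residuals at $x^\circ$ to be nonzero. The cell is therefore the triangle they bound. Two of its vertices are $(0,\epsilon_1)$ and $(0,\epsilon_2)$. The third has abscissa

$$
X=\frac{\epsilon_2-\epsilon_1}{\epsilon_1+\epsilon_2}.
$$

The length of the cell thus depends on the ratio of the errors, and does not shrink when both are scaled down.

Take $\epsilon_1=\epsilon>0$ and $\epsilon_2=0$. The third vertex is now the position of the first leader. To leading order in $\epsilon$,

$$
x^\circ\approx\Big(-\frac{\epsilon^2}2,\ \frac\epsilon2\Big),\qquad f^\circ\approx\Big(\frac\epsilon2,\ \frac\epsilon2,\ \frac{\epsilon^2}2\Big).
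$$

The first two edges pull against each other with gains near $\kappa\epsilon t/2$. Since they are not parallel, they leave a horizontal force near $\kappa\epsilon^2t/2$. The third gain grows just fast enough to balance this force, and builds up no reserve against disturbances.

By Theorem 2, if $r\geq 2$, a disturbance can bring the follower arbitrarily close to the first leader infinitely often, however small $\epsilon$ is. If the second edge, whose bearing is exact, is deleted, the follower instead converges to $(0,\epsilon)$ under every bounded disturbance.

## VI. Conclusions

The edge-adaptive law of [5] has been analyzed for constant, localizable bearings that need not be realizable. The followers approach the least-squares cell, which is their exact worst-case limit set when the disturbance bound is large enough. The law is robust to small bearing errors precisely when every self-stress of the target is anchored. Adapting one gain per follower removes this restriction.

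Errors that differ between the two ends of an edge, and adaptation with leakage, are not covered here. It also remains to estimate the probability that random bearing errors produce a large cell.
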